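# Diffeomorphisms near an $n$-dimensional set can need $n+1$ extra neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep ReLU networks of width $r+1$ approximate every diffeomorphism of $\mathbb R^r$ on compact sets. We show that this bound fails, by a margin that grows with the dimension, when the diffeomorphism is defined only near the region where it is approximated. Suppose that the region shrinks onto a set of dimension $n\ge1$, as a thin neighborhood of an $n$-manifold does, and that $r\ge 2n+1$. We prove that the worst-case width is exactly $r+n+1$ for every continuous, monotone, nonaffine activation with a nonzero derivative at some point, including ReLU. It is exactly $r+n$ for GELU and SiLU, and no continuous activation does better. For $r\ge3$, an invertible target in $\mathbb R^r$ can therefore require $\lceil r/2\rceil$ extra ReLU neurons, or as many padding coordinates in a flow model. The obstruction is a characteristic class of the Jacobian that survives uniform approximation. For Leaky-ReLU, sigmoid, and tanh, reflection across a connected closed $n$-manifold of codimension at least two needs all $n+1$ extra neurons if and only if the manifold is indecomposable in unoriented cobordism.

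## 1 Introduction

Many bounds on the minimum width of deep networks are proved by approximating diffeomorphisms (Li et al., 2023; Hwang, 2025b). Anonymous (2026, Theorem 1) proved that width $r+1$ suffices for all $C^2$ diffeomorphisms of $\mathbb R^r$ whenever the activation is continuous, nonaffine, and has a nonzero derivative at some point. We call such activations *admissible*. For ReLU, the same paper shows that the extra neuron is needed on full-dimensional convex regions, but not on $n$-dimensional polyhedra when $r\ge2n+2$.

These results assume that the target is a diffeomorphism of the whole space. An invertible map on a data region need not extend to one. Consider a closed submanifold $P\subset\mathbb R^r$ and the reflection across it,
$$F(x)=2\,\mathrm{proj}_P(x)-x, \tag{1}$$
where $\mathrm{proj}_P(x)$ is the point of $P$ nearest to $x$. This is a smooth involution of a thin neighborhood of $P$. It loses no information, so one might expect a bounded number of extra neurons to suffice. We show that for $P=\mathbb{RP}^n$ with $n$ even, ReLU networks need $n+1$.

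The relevant parameter is the dimension of a *spine*, a subset onto which the region can be shrunk (Section 2). A convex region has a point as a spine. Let $W^{\mathrm{diff}}_\sigma(r,n)$ be the least width at which $\sigma$-networks approximate every diffeomorphism on every compact subset of $\mathbb R^r$ with a spine of dimension at most $n$.

**Contributions.** Networks are fully connected and have arbitrary finite depth. Approximation is uniform.

1. For $r\ge n+2$, width $r+n+1$ suffices for every admissible activation (Theorem 5). The single extra neuron of Anonymous (2026) corresponds to $n=0$.
2. This bound is attained. For every monotone admissible activation,
$$\boxed{W^{\mathrm{diff}}_\sigma(r,n)=r+n+1\qquad(n\ge1,\ r\ge2n+1).}\tag{2}$$
In the same range, every continuous activation needs width $r+n$, and this width suffices for GELU and SiLU (Theorem 10).
3. For the reflections that prove (2), the optimal error is the same at all widths from $r+1$ to $r+n$, and then drops to zero (Proposition 9). They also force $n+1$ padding coordinates on every flow model with affine input and output maps (Corollary 11).
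4. On thin neighborhoods of closed $n$-manifolds of codimension at least two, we characterize the diffeomorphisms that need all $n+1$ extra neurons, for Leaky-ReLU and smooth monotone nonaffine activations (Theorem 14).

**Relation to prior results.** *Invertible targets.* Teshima et al. (2020) treat diffeomorphisms whose domain is diffeomorphic to $\mathbb R^r$. On other domains, nested regions, knots, and links obstruct models with no extra coordinate (Dupont et al., 2019; Puthawala et al., 2022; Ren & Lim, 2026). Zhang et al. (2020) show that neural ODEs and invertible residual networks can fail without padding and succeed with $r$ padding coordinates. We know of no earlier lower bound above $r+1$ for an injective map from a subset of $\mathbb R^r$ to $\mathbb R^r$. Table 1 compares the bounds.

*Noninjective targets.* For monotone activations, Hwang (2025b) found a map $\mathbb R^2\to\mathbb R^2$ that needs width four. Chu & Weinkove (2026) extended this to width $2r$ for $r\in\{2,3,4,7,8\}$. Their targets identify antipodal points. Like them, we pass from a network to an injective map and study odd homotopies, but our obstruction comes from the Jacobian of an injective target. Hwang (2025a) obtains lower bounds from derivatives when the derivatives must also be approximated. We require only uniform approximation.

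*Topological tools.* Difference maps and dual Stiefel–Whitney classes are classical tools of embedding theory (Haefliger & Hirsch, 1962; Milnor & Stasheff, 1974). General position for thickened complexes is also classical (Wall, 1966), and it yields an ambient isotopy in $\mathbb R^{r+n+1}$. Combined with the theorem of Anonymous (2026), that gives width $r+n+2$. We reach the sharp value by working with folds in one dimension less.

Table 1: Worst-case width for targets from subsets of $\mathbb R^r$ to $\mathbb R^r$. The last three rows assume $n\ge1$ and $r\ge2n+1$.

| Targets | Activation | Width | Source |
|---|---|---|---|
| continuous maps | ReLU | $\le 2r$ | Hanin & Sellke (2017) |
| diffeomorphisms of $\mathbb R^r$ | admissible | $\le r+1$ | Anonymous (2026) |
| diffeomorphisms of $\mathbb R^r$ | ReLU | $=r+1$ | Anonymous (2026) |
| diffeomorphisms on sets with a spine of dimension $\le n$ | monotone admissible | $=r+n+1$ | this paper |
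| same | GELU, SiLU, sine, $t^2$ | $=r+n$ | this paper |
| same | continuous | $\ge r+n$ | this paper |

## 2 Preliminaries

A *$\sigma$-network* is a composition $A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1$ of affine maps and a coordinatewise continuous activation. Its *width* is the largest dimension of a hidden layer. Norms are Euclidean and smooth means $C^\infty$. For $m\ge r$, we write $q:\mathbb R^r\to\mathbb R^m$ for $x\mapsto(x,0)$ and $\pi:\mathbb R^m\to\mathbb R^r$ for the projection to the first $r$ coordinates. The maps $\mathbb R^m\to\mathbb R^m$ that networks of a given width approximate on compact sets are closed under composition and locally uniform limits.

Let $M\subset\mathbb R^r$ be compact. A *diffeomorphism on $M$* is a smooth diffeomorphism $F$ from an open neighborhood of $M$ onto an open subset of $\mathbb R^r$. We write $W_\sigma(F,M)$ for the least width at which $\sigma$-networks approximate $F|_M$ arbitrarily well.

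A compact set $\Sigma\subset M$ is a *spine of dimension at most $n$* if:

- $\Sigma$ lies in finitely many smooth submanifolds of dimension at most $n$;
- for all open sets $U\supset M$ and $V\supset\Sigma$, some diffeomorphism of $\mathbb R^r$ with compact support in $U$ maps $M$ into $V$.

Thus $W^{\mathrm{diff}}_\sigma(r,n)$ is the supremum of $W_\sigma(F,M)$ over all $M$ with such a spine and all diffeomorphisms $F$ on $M$.

A *tube* around a closed submanifold $P$ is its closed $\delta$-neighborhood, where $\delta$ is small enough that a slightly larger open neighborhood is tubular. Shrinking the normal discs shows that $P$ is a spine. More generally, a smooth compact region built from handles of index at most $n$ has a spine of dimension at most $n$, by the descending flow of a Morse function.

An activation is *folding* if it is $C^2$ near a point where $\sigma'=0$ and $\sigma''\ne0$. Examples are GELU, SiLU, sine, and $t^2$. It is *flexible* if, for every $m\ge2$, networks of width $m$ approximate all smooth diffeomorphisms of $\mathbb R^m$ on compact sets.

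Cohomology has coefficients in $\mathbb Z/2$ unless stated otherwise, and $w=1+w_1+w_2+\cdots$ is the total Stiefel–Whitney class.

## 3 $n+1$ extra neurons suffice

This section factors the target into diffeomorphisms of $\mathbb R^{r+n}$ and copies of the *fold*
$$\Phi(z_1,\dots,z_m)=(z_1,\dots,z_{m-1},z_m^2),$$
and then approximates each factor.

Fix a compact $M$, a spine $\Sigma$ of dimension at most $n$, and a diffeomorphism $F$ on $M$. A smooth map from a neighborhood of $\Sigma$ to $\mathbb R^m$ is an *embedding along $\Sigma$* if it is injective on $\Sigma$ and its derivative $\mathbb R^r\to\mathbb R^m$ is injective at every point of $\Sigma$.

**Lemma 1** (Reduction to the spine)**.**

*(a) If $e_t$, $0\le t\le1$, is a smooth path of embeddings along $\Sigma$, then $e_1=D\circ e_0$ near $\Sigma$ for some diffeomorphism $D$ of $\mathbb R^m$.*

*(b) If $T:\mathbb R^m\to\mathbb R^m$ satisfies $T\circ q=q\circ F$ near $\Sigma$, then $D'\circ T\circ D\circ q=q\circ F$ on $M$ for some diffeomorphisms $D,D'$ of $\mathbb R^m$.*

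*Proof.* (a) By compactness, all $e_t$ are immersions on one neighborhood of $\Sigma$. They are also injective on one neighborhood. Otherwise there would be $t_k$ and points $x_k\ne y_k$ approaching $\Sigma$ with $e_{t_k}(x_k)=e_{t_k}(y_k)$. A subsequence would give either two points of $\Sigma$ with the same image, or a unit vector in the kernel of some $De_t(x)$ with $x\in\Sigma$. Now apply the isotopy extension theorem (Hirsch, 1976, Chapter 8) to a small compact smooth neighborhood of $\Sigma$.

(b) Let $U$ be the domain of $F$, and let $V\subset U$ be an open neighborhood of $\Sigma$ on which the identity holds. Choose a diffeomorphism $C$ with compact support in $U$ and $C(M)\subset V$. The map $C'=F\circ C^{-1}\circ F^{-1}$ has compact support in $F(U)$, so it extends by the identity to a diffeomorphism of $\mathbb R^r$. Since $C'\circ F\circ C=F$, we can take $D=C\times\mathrm{id}$ and $D'=C'\times\mathrm{id}$. □

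**Proposition 2** (Factorization with folds)**.** *Let $r\ge n+2$ and $m=r+n$. There are diffeomorphisms $D_0,\dots,D_m$ of $\mathbb R^m$ such that*
$$q\circ F=D_m\circ\Phi\circ D_{m-1}\circ\cdots\circ\Phi\circ D_0\circ q\qquad\text{on }M.$$

*Proof.* We replace the coordinates of $q$ by those of $q\circ F$ one at a time, using one fold for each.

*Step 1: general position.* Let $f$ be a smooth map from a neighborhood of $\Sigma$ to $\mathbb R^l$, and let $L$ range over the $l\times r$ matrices. For fixed $x\ne y$, the equation $(f+L)(x)=(f+L)(y)$ defines an affine subspace of matrices of codimension $l$. Pairs in $\Sigma$ lie in finitely many manifolds of dimension at most $2n$. By Sard's theorem, $f+L$ is injective on $\Sigma$ for almost every $L$ if $l>2n$. Apply the same count to $(Df(x)+L)v=0$ with $|v|=1$. It shows that the derivative is injective at all points of $\Sigma$ for almost every $L$ if $l>n+r-1$.

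Put $a=q+A$ and $b=q\circ F+B$, with small matrices $A,B$. Define
$$e_i=(b_1,\dots,b_i,a_{i+1},\dots,a_m),\qquad 0\le i\le m.$$
For $i\ge1$, let $g_i$ consist of the $m-1$ coordinates shared by $e_{i-1}$ and $e_i$. We have $m>n+r-1$ and $m-1>2n$. So we can choose $A,B$ such that every $e_i$ is an embedding along $\Sigma$ and every $g_i$ is injective on $\Sigma$. For small $A,B$, the straight paths from $q$ to $e_0$ and from $e_m$ to $q\circ F$ consist of embeddings along $\Sigma$.

*Step 2: one coordinate.* After a permutation of coordinates, write $e_{i-1}=(g,h_0)$ and $e_i=(g,h_1)$. For $x\in\Sigma$, the kernel of $Dg(x)$ has dimension at most one. If $v$ is a unit vector in it, then
$$(Dh_0(x)v)\,(Dh_1(x)v)\ne0.$$
Let $Z_+$ and $Z_-$ be the sets of $x\in\Sigma$ where the kernel is nonzero and this product is positive or negative, respectively. These sets are compact and disjoint. Since $g$ is injective on $\Sigma$, their images under $g$ are disjoint too.

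Choose $c>\max_\Sigma|h_0|$ and a smooth $\psi:\mathbb R^{m-1}\to\mathbb R$ equal to $\pm c$ on $g(Z_\pm)$. The shear $(z',z_m)\mapsto(z',z_m+\psi(z'))$, followed by $\Phi$, turns $(g,h_0)$ into $(g,h)$ with $h=(h_0+\psi\circ g)^2$. For $x\in Z_\pm$ and $0\ne v\in\ker Dg(x)$,
$$Dh(x)v=2\,(h_0(x)\pm c)\,Dh_0(x)v,$$
which has the same sign as $Dh_1(x)v$. Hence $(g,(1-t)h+th_1)$ is a path of embeddings along $\Sigma$ that ends at $e_i$.

*Step 3: assembly.* Lemma 1(a) realizes each of these paths by a diffeomorphism. This gives the factorization near $\Sigma$, and Lemma 1(b) extends it to $M$. □

**Lemma 3** (A fold costs at most one neuron)**.** *For admissible $\sigma$, networks of width $m+1$ approximate $\Phi:\mathbb R^m\to\mathbb R^m$ on compact sets.*

*Proof.* Call $f:\mathbb R\to\mathbb R$ *realizable* if $(z',t)\mapsto(z',f(t))$ is approximable at width $m+1$. Continuous nondecreasing functions are locally uniform limits of diffeomorphisms, so they are realizable by Anonymous (2026, Theorem 1). The function $\sigma(t)-ct$ is realizable for every $c$: use one $\sigma$ neuron and $m$ identity neurons, and approximate the latter by rescaling $\sigma$ at a point with nonzero derivative.

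Changing the sign of $\sigma$ if necessary, choose a compact interval on which $\sigma$ goes below its chord. For $c$ near the slope of the chord, all minimizers of $\sigma(t)-ct$ on this interval are interior. If $c<c'$, each minimizer for $c$ is at most each minimizer for $c'$. The minimizer is therefore unique for all but countably many $c$. After affine changes of variable, we have a realizable $\phi$ with $\phi(0)=0<\phi(s)$ for $0<|s|\le1$.

Fix $R>0$ and an integer $N$, and put $t_i=iR/N$. Choose $1=s_N>\cdots>s_0=0$ in decreasing order, together with numbers $y_i$, so that
$$\max_{|s|\le s_i}\phi(s)<y_i<\min_{s_{i+1}\le|s|\le1}\phi(s)\qquad(0\le i<N).$$
The $y_i$ increase with $i$. Take continuous nondecreasing functions $\beta_1,\beta_2$ such that $\beta_1$ is odd, $\beta_1(t_i)=s_i$, $\beta_2(y_i)=t_i^2$, and $0\le\beta_2\le R^2$.

If $t_i\le|t|\le t_{i+1}$, then both $t^2$ and $\beta_2(\phi(\beta_1(t)))$ lie in $[t_{\max\{i-1,0\}}^2,\,t_{i+1}^2]$. They differ by at most $4R^2/N$, so $t^2$ is realizable. □

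Some activations approximate the factors with no extra neuron. The next lemma is proved in Appendix A.

**Lemma 4** (Flexible activations)**.** *Leaky-ReLU with positive slope $\beta\ne1$ is flexible, as is every continuous activation that is $C^2$ and nonaffine on some open interval. For a folding activation, networks of width $m$ also approximate $\Phi$ on compact sets.*

**Theorem 5** (Upper bound)**.** *Let $n\ge0$ and $r\ge n+2$. Then $W_\sigma^{\mathrm{diff}}(r,n)\le r+n+1$ for admissible $\sigma$, and $W_\sigma^{\mathrm{diff}}(r,n)\le r+n$ for folding $\sigma$.*

*Proof.* Apply Proposition 2 and compose with $\pi$. For admissible $\sigma$, approximate the factors by Anonymous (2026, Theorem 1) and Lemma 3. For folding $\sigma$, use Lemma 4. □

## 4 The Jacobian obstructs uniform approximation

This section turns the topology of $DF$ into a lower bound on the width. We first replace a network by a map that is injective on all of $\mathbb R^r$. The monotone case of the next lemma is known (Johnson, 2019; Hwang, 2025b; Chu & Weinkove, 2026). The general case uses the standard reversible update of Feistel and Hénon type.

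**Lemma 6** (Injective lifts)**.** *Let $m\ge r$. Every $\sigma$-network $\mathbb R^r\to\mathbb R^r$ of width at most $m$ is a locally uniform limit of maps $\pi\circ G$, with $G:\mathbb R^r\to\mathbb R^{m+1}$ continuous and injective. If $\sigma$ is monotone, $\mathbb R^{m+1}$ can be replaced by $\mathbb R^m$.*

*Proof.* Add zero rows and columns so that all affine maps act on $\mathbb R^m$, with $q$ before them and $\pi$ after them. Adding $\epsilon\,\mathrm{id}$ makes each affine map invertible for small $\epsilon>0$. If $\sigma$ is monotone, replace it by the injective function $\sigma\pm\epsilon\,\mathrm{id}$, with the sign matching its direction.

For general $\sigma$, add a coordinate $t$ that starts at zero and is unchanged by the affine maps. Apply the activation to one coordinate at a time, by the homeomorphism
$$(z_i,t)\longmapsto(\sigma(z_i)+t,\ \epsilon z_i).\tag{3}$$
In both cases the composition is jointly continuous in $\epsilon$ and the input. At $\epsilon=0$ its projection is the given network. □

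For the rest of the section, let $F$ be a diffeomorphism on $M$ and let $P$ be a closed submanifold in the interior of $M$. Fix $\delta>0$ such that $F(M)$ contains the closed $\delta$-ball around $F(p)$ for every $p\in P$. An *odd homotopy in $\mathbb R^m$* is a continuous family of maps $H_t:P\times S^{r-1}\to\mathbb R^m\setminus\{0\}$ with $H_t(p,-v)=-H_t(p,v)$.

**Lemma 7** (Approximation untwists the Jacobian)**.** *Let $m>r$, and let $G:\mathbb R^r\to\mathbb R^m$ be continuous and injective with $|\pi\circ G-F|<\delta$ on $M$. Then an odd homotopy in $\mathbb R^m$ joins $(p,v)\mapsto q(v)$ to $(p,v)\mapsto q(DF(p)v)$.*

*Proof.* Put $\bar v=DF(p)v/|DF(p)v|$ and
$$x^s_\pm(p,v)=F^{-1}\big(F(p)\pm s\bar v\big),\qquad 0<s\le\delta.$$
These are two distinct points of $M$, and replacing $v$ by $-v$ exchanges them. The error bound gives
$$\big\langle G(x_+^\delta)-G(x_-^\delta),\,q(\bar v)\big\rangle>2\delta-2\delta=0.$$
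So the straight path from $q(DF(p)v)$ to $G(x_+^\delta)-G(x_-^\delta)$ is an odd homotopy.

Next decrease $s$. The difference $G(x_+^s)-G(x_-^s)$ stays nonzero because $G$ is injective. As $s\to0$,
$$\frac{x^s_+-x^s_-}{2s}\longrightarrow\frac{v}{|DF(p)v|}$$
uniformly in $(p,v)$. Stop at an $s>0$ for which $\langle x_+^s-x_-^s,v\rangle>0$ everywhere.

Now move $x^s_\pm$ along straight lines to $\pm v$. The difference of the two points keeps a positive inner product with $v$, so they remain distinct. They may leave $M$, but $G$ is injective on all of $\mathbb R^r$. We arrive at $G(v)-G(-v)$, which does not depend on $p$.

Finally, any two odd maps $S^{r-1}\to\mathbb R^m\setminus\{0\}$ are joined by an odd homotopy. Such a homotopy is a nowhere-zero section of a rank-$m$ bundle over $\mathbb{RP}^{r-1}\times[0,1]$ with prescribed boundary values. It exists because the base has dimension $r<m$. □

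Let $E_F$ be the vector bundle over $P\times S^1$ obtained from $P\times[0,1]\times\mathbb R^r$ by the gluing
$$(p,1,v)\sim(p,0,DF(p)v).$$
Let $\theta$ generate $H^1(S^1)$. The bundle is trivial over each slice $P\times\{t\}$, so there are unique classes $\kappa_j(F)\in H^j(P)$ with
$$w(E_F)=1+\theta\sum_{j\ge0}\kappa_j(F).\tag{4}$$

**Theorem 8** (Lower bound)**.** *Suppose that $\kappa_j(F)\ne0$ for some $j\ge1$. Then each of the following has uniform error at least $\delta$ from $F$ on $M$:*

1. *every map $\pi\circ G$ with $G:\mathbb R^r\to\mathbb R^{r+j}$ continuous and injective;*
2. *every network of width at most $r+j$ with a continuous monotone activation;*
3. *every network of width at most $r+j-1$ with a continuous activation.*

*Proof.* By Lemma 6, it suffices to prove the first claim. If it fails, Lemma 7 gives an odd homotopy in $\mathbb R^{r+j}$ with $H_0(p,v)=q(v)$ and $H_1(p,v)=q(DF(p)v)$. Extend $H_t$ homogeneously in $v$. Then $H_1(p,v)=H_0(p,DF(p)v)$, so $H$ descends to $E_F$. It is linear and injective on each line through the origin of each fiber.

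Thus $H$ is a nowhere-zero section of the sum of $r+j$ copies of the dual tautological line bundle over the projective bundle $\mathbb P(E_F)$. If $a$ is the first Stiefel–Whitney class of that line bundle, then $a^{r+j}=0$.

The projective bundle formula states that
$$H^*(\mathbb P(E_F))=H^*(P\times S^1)[a]\Big/\Big(\sum_{i=0}^r w_i(E_F)\,a^{r-i}\Big).$$
Hence there are $c_i\in H^i(P\times S^1)$ such that, in the polynomial ring,
$$a^{r+j}=\Big(\sum_{i=0}^r w_i(E_F)\,a^{r-i}\Big)\Big(\sum_{i=0}^j c_i\,a^{j-i}\Big).$$
Setting $a=1$ shows that $w(E_F)^{-1}$ vanishes in degrees above $j$. Since $\theta^2=0$, equation (4) gives $w(E_F)^{-1}=w(E_F)$. Its component in degree $j+1$ is $\theta\kappa_j(F)\ne0$, a contradiction. □

## 5 Exact width for $r\ge2n+1$

This section constructs targets for which Theorems 5 and 8 meet. Let $M$ be a tube of radius $\delta$ around a closed $n$-manifold $P\subset\mathbb R^r$, with $n\ge1$. Let $\xi$ be a smooth subbundle of the normal bundle, and let $\Pi_p$ be the orthogonal projection onto $\xi_p$. The *reflection along $\xi$* is
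$$F_\xi(p+y)=p+y-2\Pi_p y,\qquad p\in P,\quad y\perp T_pP.$$
It is a smooth involution of $M$. When $\xi$ is the whole normal bundle, it is the map (1).

Write $s_j(\xi)=\sum_i x_i^j$, where $w(\xi)=\prod_i(1+x_i)$ under the splitting principle.

**Proposition 9** (Reflections)**.** *We have $\kappa_j(F_\xi)=s_j(\xi)$. Suppose that $s_n(\xi)\ne0$, that $r\ge n+2$, and that $\sigma$ is monotone and admissible. Then the infimum of $\sup_M|N-F_\xi|$ over $\sigma$-networks $N$ of width at most $m$ equals*
$$\begin{cases}\delta,& r+1\le m\le r+n,\\ 0,& m\ge r+n+1.\end{cases}$$

*Proof.* Along $P$, the Jacobian is $-1$ on $\xi$ and $+1$ on its orthogonal complement $\xi^\perp$ in $\mathbb R^r$. So $E_{F_\xi}=\xi^\perp\oplus(\xi\otimes\mu)$, where $\mu$ is the Möbius line bundle over $S^1$. Since $\xi^\perp\oplus\xi$ is trivial and $\theta^2=0$,
$$w(E_{F_\xi})=\prod_i\frac{1+x_i+\theta}{1+x_i}=1+\theta\sum_i\frac1{1+x_i}=1+\theta\sum_{j\ge0}s_j(\xi).$$

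The set $F_\xi(M)=M$ contains the closed $\delta$-ball around each $F_\xi(p)=p$. Theorem 8 therefore gives error at least $\delta$ for $m\le r+n$. Theorem 5 gives infimum zero for $m\ge r+n+1$.

It remains to approach the error $\delta$ at width $r+1$. For $0\le t<1$, the maps $p+y\mapsto p+y-t\Pi_py$ form an isotopy of embeddings of $M$ starting at the inclusion. Each extends to a diffeomorphism of $\mathbb R^r$, and so is approximable at width $r+1$. Its distance from $F_\xi$ is at most $(2-t)\delta$. Let $t\to1$. □

Two classical results supply further examples. A closed $n$-manifold is *indecomposable* if it is not cobordant, in the unoriented sense, to a disjoint union of products of closed manifolds of positive dimension. Let $\alpha(n)$ be the number of ones in the binary expansion of $n$.

- A closed $n$-manifold $P$ is indecomposable if and only if $s_n(TP)[P]\ne0$. Such manifolds exist exactly when $n+1$ is not a power of two (Thom, 1954).
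- For $n\ge2$, every closed $n$-manifold is cobordant to one that embeds smoothly in $\mathbb R^{2n+1-\alpha(n)}$ (Brown, 1971).

The class $s_n$ is additive, so the normal bundle $\nu$ of $P\subset\mathbb R^r$ satisfies $s_n(\nu)=s_n(TP)$.

**Theorem 10** (Exact width)**.** *Let $n\ge1$ and $r\ge2n+1$. Then $W_\sigma^{\mathrm{diff}}(r,n)\ge r+n$ for every continuous $\sigma$, and*
$$W^{\mathrm{diff}}_\sigma(r,n)=\begin{cases}r+n+1,&\sigma\text{ monotone and admissible},\\ r+n,&\sigma\text{ folding}.\end{cases}$$
*One smooth involution of a tube gives all these lower bounds. If $n+1$ is not a power of two, the same conclusions hold for all $r\ge2n+1-\alpha(n)$.*

*Proof.* In both ranges $r\ge n+2$. By Theorems 5 and 8 and Proposition 9, it suffices to find $P$ and $\xi$ with $s_n(\xi)\ne0$.

Suppose that $r\ge2n+1$. Identify $\mathbb R^{n+1}$ and $\mathbb R^{2n+1}\subset\mathbb R^r$ with the real polynomials of degree at most $n$ and $2n$, through their coefficients. Put
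$$P=\{u^2:u\in S^n\}.$$
A polynomial is determined up to sign by its square, and the derivative $h\mapsto2uh$ is injective. Hence $P$ is an embedded $\mathbb{RP}^n$, with tangent space $\{uh:h\perp u\}$ at $u^2$.

Let $u'$ be the derivative of the polynomial $u$. The vector $u+u'$ is not tangent to $P$ at $u^2$. Indeed, $u+u'=uh$ forces $u$ to divide $u'$. Then $u=\pm1$ and $h=1$, which is not orthogonal to $u$.

Let $\xi$ be the line bundle spanned by the normal component of $u+u'$. This vector changes sign with $u$, so $\xi$ is the tautological line bundle of $\mathbb{RP}^n$. Therefore $s_n(\xi)=w_1(\xi)^n\ne0$.

In the second range, the results of Thom and Brown give an indecomposable $P\subset\mathbb R^r$. Take $\xi=\nu$. □

Taking $n=\lfloor(r-1)/2\rfloor$ shows that, for every $r\ge3$, some diffeomorphism on a region in $\mathbb R^r$ needs $\lceil r/2\rceil$ extra ReLU neurons. In $\mathbb R^3$, an involution of a solid torus needs width exactly five. For even $n$, the identity $w(T\mathbb{RP}^n)=(1+x)^{n+1}$ gives $s_n(T\mathbb{RP}^n)=x^n\ne0$. So reflection across a projective plane in $\mathbb R^4$ needs width exactly seven.

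The lower bound also applies to augmented neural ODEs, invertible residual networks, and padded coupling flows.

**Corollary 11** (Exact padding)**.** *Let $n\ge1$ and $r\ge2n+1$. Consider the maps $B\circ\Psi\circ A$, where $\Psi$ is a homeomorphism of $\mathbb R^{r+j}$ and $A,B$ are affine. They approximate every diffeomorphism on every compact subset of $\mathbb R^r$ with a spine of dimension at most $n$ if and only if $j\ge n+1$.*

*Proof.* For $j\le n$, pad to dimension $r+n$ and perturb $A,B$ as in Lemma 6. The first part of Theorem 8 then applies to the target of Theorem 10. For $j\ge n+1$, use Proposition 2 and lift each fold by (3) with $\sigma(t)=t^2$. □

**Corollary 12** (Multiplication in place)**.** *Let $\mathbb K$ be the complex numbers, quaternions, or octonions, of real dimension $k$. Let $M$ be a tube around $S^{k-1}\times\{0\}\subset\mathbb K^2$, and let $F(x,y)=(x,xy)$. Then $W_\sigma(F,M)=3k$ for every monotone admissible $\sigma$.*

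*Proof.* We have $DF(x,0)(a,b)=(a,xb)$. So $E_F$ is the sum of a trivial bundle and the rank-$k$ bundle glued by $b\mapsto xb$. The latter has the section $(1-t)x+t$. Its only zero is at $x=-1$, $t=\frac12$, and this zero is transverse. Hence $w_k(E_F)\ne0$. Apply Theorems 5 and 8 with $r=2k$ and $n=j=k-1$. □

Overwriting $y$ by $xy$ thus needs room for a whole third number, although the operation is invertible.

## 6 Which diffeomorphisms need every extra neuron

This section studies individual targets. Let $M$ be a tube around a closed $n$-manifold $P\subset\mathbb R^r$, with $n\ge1$, and let $F$ be a diffeomorphism on $M$.

Let $V_j$ be the space of injective linear maps $\mathbb R^r\to\mathbb R^{r+j}$. It deformation retracts to a Stiefel manifold and is $(j-1)$-connected. Define the *twist* $\tau(F)$ as the least $j\ge1$ for which $q\circ DF:P\to V_j$ is homotopic to the constant map $q$. Connectivity gives $\tau(F)\le n+1$.

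**Theorem 13** (Width and twist)**.**

*(a) If $\sigma$ is flexible, $j\ge\tau(F)$, and $r+j\ge2n+2$, then $W_\sigma(F,M)\le r+j$.*

*(b) If $\sigma$ is continuous and monotone and $2\tau(F)\ge n+4$, then $W_\sigma(F,M)\ge r+\tau(F)$.*

*In particular, $W_\sigma(F,M)=r+\tau(F)$ for monotone flexible $\sigma$ when $r\ge2n+1$ and $2\tau(F)\ge n+4$.*

*Proof.* (a) The Smale–Hirsch theorem states that two immersions of positive codimension are regularly homotopic if their derivatives are homotopic through injective bundle maps (Hirsch, 1959). Since $M$ deformation retracts to $P$, there is a smooth path of immersions $e_t:M\to\mathbb R^{r+j}$ from $q$ to $q\circ F$.

Replace $e_t$ by $e_t+t(1-t)L$ for a small generic matrix $L$. The triples $(x,y,t)$ with $x\ne y$ in $P$ and $0<t<1$ form a manifold of dimension $2n+1<r+j$. As in Proposition 2, the new path consists of embeddings along $P$. Lemma 1 gives a diffeomorphism $D$ of $\mathbb R^{r+j}$ with $D\circ q=q\circ F$ on $M$, and flexibility applies.

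(b) Suppose that width $r+j$ suffices, with $j=\tau(F)-1\ge1$. Let $X_j$ be the space of odd maps $S^{r-1}\to\mathbb R^{r+j}\setminus\{0\}$. By Lemmas 6 and 7, the maps $q\circ DF$ and $q$ are homotopic as maps $P\to X_j$.

The inclusion $V_j\subset X_j$ is $(2j-1)$-connected (Haefliger & Hirsch, 1962). Since $\dim(P\times[0,1])=n+1\le2j-1$, the homotopy deforms into $V_j$ with its ends fixed. This contradicts the definition of $\tau(F)$. □

**Theorem 14** (The worst targets)**.** *Let $r\ge n+2$, and let $\sigma$ be monotone, admissible, and flexible. Then*
$$W_\sigma(F,M)=r+n+1\iff\kappa_n(F)\ne0.$$
*In particular, if $P$ is connected, the reflection (1) needs width $r+n+1$ if and only if $P$ is indecomposable.*

*Proof.* If $\kappa_n(F)\ne0$, use Theorems 5 and 8. Suppose that $\kappa_n(F)=0$. By Theorem 13(a) with $j=n$, it suffices to show that $\tau(F)\le n$.

The only obstruction to a homotopy from $q\circ DF$ to $q$ in $V_n$ is a class $o\in H^n(P;\pi_nV_n)$. The coefficient group is $\mathbb Z/2$ for odd $n$ and $\mathbb Z$ for even $n$. Such a homotopy is the same as an extension of the standard $r$-frame of $E_F\oplus\mathbb R^n$ from the slice $t=1$ to $P\times S^1$. The primary obstruction to an $r$-frame reduces modulo two to $w_{n+1}(E_F)=\theta\kappa_n(F)$ (Milnor & Stasheff, 1974, §12). So $o$ reduces to zero, which settles odd $n$.

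For even $n$, reflect the last coordinate of $\mathbb R^{r+n}$. This fixes $q\circ DF$ and $q$. The group $\pi_nV_n$ is generated by the sphere of orthonormal frames whose first $r-1$ vectors are standard, and the reflection has degree $-1$ on that sphere. Hence $2o=0$. The group $H^n(P;\mathbb Z)$ is a sum of copies of $\mathbb Z$ and $\mathbb Z/2$. In it, an element of order at most two with zero reduction is zero. Thus $o=0$.

For the reflection (1), Proposition 9 gives $\kappa_n(F)=s_n(TP)$, and Thom's criterion applies. □

The criterion also shows why the construction of Section 5 needs enough ambient dimensions.

**Proposition 15** (The ambient threshold)**.** *Let $n\ge2$ be a power of two, let $r\ge n+2$, and let $\sigma$ be as in Theorem 14. Some diffeomorphism on a tube around a closed $n$-manifold in $\mathbb R^r$ needs width $r+n+1$ if and only if $r\ge2n$.*

*Proof.* For $r\ge2n$, use Theorem 10 with $\alpha(n)=1$. Suppose that $r\le2n-1$. We show that $\kappa_n(F)=0$, and we may assume that $P$ is connected.

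By (4), products of positive-degree Stiefel–Whitney classes of $E_F$ vanish. Wu's formula therefore reduces to $Sq^iw_{i+1}=w_{2i+1}$, which means $\kappa_{2i}=\kappa_i^2$. Hence $\kappa_n=u^n$ with $u=\kappa_1$.

Wu's theorem for closed manifolds gives $(Sq(y)\,w(\nu))[P]=y[P]$ for every class $y$. Take $y=u+u^2+u^4+\cdots$, for which $Sq(y)=u$. We obtain
$$u^n[P]=(u\,w_{n-1}(\nu))[P].$$
The normal bundle of an embedding in $\mathbb R^r$ has $w_i(\nu)=0$ for $i\ge r-n$ (Milnor & Stasheff, 1974, §11). Since $n-1\ge r-n$, this gives $\kappa_n(F)=0$. □

## 7 Limitations and conclusion

We give no bounds on depth or weights. Our lower bounds concern uniform error and do not address $L^p$ approximation. The exact value of $W^{\mathrm{diff}}_\sigma(r,n)$ is proved only in the ranges of Theorem 10. Over all regions in $\mathbb R^r$ with $r\ge3$, the worst ReLU width of a diffeomorphism lies between $\lceil3r/2\rceil$ and $2r$, and we do not determine it. The upper bounds of Section 6 require a flexible activation. For ReLU we prove that $\kappa_n(F)\ne0$ forces width $r+n+1$, but not the converse.

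The one-neuron bound depends on the target being invertible on the whole space. If it is invertible only near a region with an $n$-dimensional spine, where $n\ge1$ and $r\ge2n+1$, monotone admissible activations need exactly $n+1$ extra neurons in the worst case. Another continuous activation can save at most one of them.

## AI use statement

This paper was written by an AI system. The proofs have not been formally verified.

## References

Anonymous. On the exact minimum width for universal approximation with deep ReLU networks. Under review at ICLR 2027, 2026.

R. L. W. Brown. Immersions and embeddings up to cobordism. *Canadian Journal of Mathematics*, 23:1102–1115, 1971.

B. Chu and B. Weinkove. The minimal width of neural networks and immersions of real projective space. arXiv:2610.20229, 2026.

C. Cuchiero, M. Larsson, and J. Teichmann. Deep neural networks, generic universal interpolation, and controlled ODEs. *SIAM Journal on Mathematics of Data Science*, 2:901–919, 2020.

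E. Dupont, A. Doucet, and Y. W. Teh. Augmented neural ODEs. In *NeurIPS*, 2019.

A. Haefliger and M. W. Hirsch. Immersions in the stable range. *Annals of Mathematics*, 75:231–241, 1962.

B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

M. W. Hirsch. Immersions of manifolds. *Transactions of the American Mathematical Society*, 93:242–276, 1959.

M. W. Hirsch. *Differential Topology*. Springer, 1976.

G. Hwang. Optimal minimum width for the universal approximation of continuously differentiable functions by deep narrow MLPs. In *NeurIPS*, 2025a.

G. Hwang. Minimum width for deep, narrow MLP: A diffeomorphism approach. In *NeurIPS*, 2025b.

J. Johnson. Deep, skinny neural networks are not universal approximators. In *ICLR*, 2019.

L. Li, Y. Duan, G. Ji, and Y. Cai. Minimum width of Leaky-ReLU neural networks for uniform universal approximation. In *ICML*, 2023.

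J. W. Milnor and J. D. Stasheff. *Characteristic Classes*. Princeton University Press, 1974.

M. Puthawala, M. Lassas, I. Dokmanić, and M. de Hoop. Universal joint approximation of manifolds and densities by simple injective flows. In *ICML*, 2022.

J. Ren and L.-H. Lim. Low-dimensional topology of deep neural networks. In *ICML*, 2026. arXiv:2606.31856.

T. Teshima, I. Ishikawa, K. Tojo, K. Oono, M. Ikeda, and M. Sugiyama. Coupling-based invertible neural networks are universal diffeomorphism approximators. In *NeurIPS*, 2020.

R. Thom. Quelques propriétés globales des variétés différentiables. *Commentarii Mathematici Helvetici*, 28:17–86, 1954.

C. T. C. Wall. Classification problems in differential topology IV: Thickenings. *Topology*, 5:73–94, 1966.

H. Zhang, X. Gao, J. Unterman, and T. Arodz. Approximation capabilities of neural ODEs and invertible residual networks. In *ICML*, 2020.

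## A Proof of Lemma 4

The Leaky-ReLU case is known (Li et al., 2023; Hwang, 2025b). For the other activations we use the Lie bracket method of control theory, as in Cuchiero et al. (2020). Let $m\ge2$, and let $\mathcal S$ be the set of maps $\mathbb R^m\to\mathbb R^m$ approximable on compact sets at width $m$.

*Rescaling.* Suppose that $\sigma$ is $C^2$ and nonaffine on an open interval. That interval contains a point $s_0$ with $\sigma'(s_0)\sigma''(s_0)\ne0$. As $t\to0$, locally uniformly in $s$,
$$\frac{\sigma(s_0+ts)-\sigma(s_0)}{t\,\sigma'(s_0)}=s+t\,\frac{\sigma''(s_0)}{2\sigma'(s_0)}\,s^2+o(t).\tag{5}$$
Thus $\mathcal S$ contains all affine maps, and all maps that apply an affine rescaling of $\sigma$ to one coordinate and keep the others. If $\sigma$ is folding at $s_1$, then
$$\frac{2\,(\sigma(s_1+ts)-\sigma(s_1))}{t^2\,\sigma''(s_1)}\longrightarrow s^2,$$
so $\Phi\in\mathcal S$.

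*Vector fields.* Call a smooth vector field $X$ *available* if, on every compact set, the uniform distance from $\mathrm{id}+tX$ to $\mathcal S$ is $o(|t|)$ as $t\to0$. By composition, the available fields form a vector space. This space is closed under locally uniform limits of smooth fields and under linear changes of coordinates. It contains the affine fields. Writing $x,y$ for the first two coordinates, it also contains $x^2\partial_x$, by (5).

Convergence of Euler's method shows that $\mathcal S$ approximates the flow of an available field on each compact set where that flow exists. The commutator of the time-$\sqrt t$ flows of $X$ and $Y$ is $\mathrm{id}+t[X,Y]+o(t)$. Exchanging $X$ and $Y$ gives the opposite sign. Hence brackets of available fields are available.

If $x^k\partial_x$ is available, then so is $\ell(z)^kv$ for every linear form $\ell$ and vector $v$ with $\ell(v)\ne0$. By limits and linear combinations, every homogeneous field of degree $k$ is then available. This covers $k=2$. The identities
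$$x^3\partial_x=[x^2\partial_y,\,xy\,\partial_x]+2[x^2\partial_x,\,xy\,\partial_y],\qquad [x^2\partial_x,\,x^k\partial_x]=(k-2)\,x^{k+1}\partial_x$$
give all higher degrees. By polynomial approximation, every smooth field is available.

*Diffeomorphisms.* After composing with an affine map, a diffeomorphism $\Psi$ satisfies $\Psi(0)=0$ and $D\Psi(0)=I$. Then $\Psi_t(z)=\Psi(tz)/t$, with $\Psi_0=\mathrm{id}$, is a smooth path of diffeomorphisms. It is the flow of a smooth time-dependent field. Freezing this field on short time intervals approximates $\Psi$, on any compact set, by a composition of flows of available fields. Hence $\Psi\in\mathcal S$.

*Leaky-ReLU.* Composing an increasing piecewise affine function with an affine conjugate of Leaky-ReLU multiplies its slope by $\beta$ on either chosen side of any point. Width-one networks therefore represent all continuous piecewise affine functions with finitely many pieces and slopes in $\{1,\beta\}$. These approximate the smooth nonaffine function $\beta s+(1-\beta)\log(1+e^s)$ on compact sets, because its derivative lies between $\beta$ and $1$. Flexibility follows from the smooth case. □
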